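# Bagging past the full sample: Negative regularization from linear interpolators

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging regularizes. If each observation is kept with probability $\theta$, the average of the resulting minimum-norm interpolators behaves like ridge regression with a nonnegative penalty, which vanishes at $\theta=1$. The best penalty in overparameterized regression, however, can be negative. The Bernoulli-bagged estimator is a polynomial in $\theta$, so it is also defined for $\theta>1$, as a signed average whose weights have exponentially large total variation. We show that this average performs negative regularization.

On every design whose Gram matrix has spectrum in $[a,b]$, it is exactly a generalized ridge estimator with a negative definite penalty for $1<\theta<b/(b-a)$, and this range is sharp. In the proportional regime the penalty becomes scalar. For isotropic Gaussian features with aspect ratio $\gamma$, the equivalence extends up to the sharp threshold $\theta=\sqrt\gamma$. Finally, signed ensembles of $B$ independent bags reach every negative penalty down to the spectral edge. Their optimal squared error has order $B^{-\alpha}$, where $\alpha\in(0,1)$ is a harmonic measure. Dependent bags can be polynomially better.

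**Keywords**: Bagging, Bernoulli bootstrap, extrapolation, harmonic measure, interpolators, negative ridge regularization.

## 1 Introduction

An interpolator can predict poorly for two opposite reasons. It may have too much variance, which bagging reduces. It may also shrink too much, because many weak features act as a ridge penalty on the strong ones. In the second case the optimal explicit penalty can be negative (Kobak et al., 2020; Wu and Xu, 2020), and bagging moves the estimator in the wrong direction.

Consider the linear model $Y=X\beta+\varepsilon$, with $X\in\mathbb R^{n\times d}$ and $d/n\to\gamma>1$. Wu and Sun (2023) study the Bernoulli bootstrap, which keeps each observation with probability $\theta$ and averages the minimum-norm interpolators of the subsamples. For isotropic features, signal strength $r^2$ and noise variance $\sigma^2$, they obtain the limiting risk and the equivalent ridge penalty

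$$
r^2\frac{(\gamma-\theta)^2}{\gamma(\gamma-\theta^2)}+\sigma^2\frac{\theta^2}{\gamma-\theta^2},
\qquad \lambda=(1-\theta)\Big(\frac\gamma\theta-1\Big). \tag{1}
$$

They also identify the risk with that of a single interpolator fitted to $\theta^2n$ observations from a modified model.

Neither formula is singular at $\theta=1$, where the penalty simply changes sign. The first singularity is at $\theta=\sqrt\gamma$. There $\theta^2n$ reaches $d$, and $-\lambda$ reaches the limiting smallest eigenvalue $(\sqrt\gamma-1)^2$ of $XX^\top/n$. This suggests the following questions:

> *Is there a bagged estimator with downsampling ratio greater than one? Can an ensemble of interpolators regularize negatively, and how many members does it need?*

There is a canonical candidate, since the infinite Bernoulli ensemble is a polynomial of degree at most $n$ in $\theta$. But convergence of such polynomials on $[0,1]$ implies nothing outside that interval. For $\theta>1$ the weights alternate in sign and have total variation $(2\theta-1)^n$, so almost everything must cancel. Our contributions are as follows.

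1. First, for isotropic Gaussian features we compute the exact finite-sample risk at every $\theta$. Both formulas in (1) remain valid for $\theta<\sqrt\gamma$. Beyond that point the expected risk grows exponentially.

2. Second, we prove the cancellation for every design. If the Gram matrix has spectrum in $[a,b]$ and $0<\theta<b/(b-a)$, bagging is exactly generalized ridge regression with penalty matrix $(1/\theta-1)M_\theta$, where $aI\preceq M_\theta\preceq bI$. The range cannot be enlarged.

3. Third, for correlated non-Gaussian features we show that $M_\theta$ becomes scalar in operator norm. This gives an equivalence with negatively penalized ridge regression, uniformly over responses. The estimator can then strictly outperform Bernoulli bagging at every ratio in $(0,1]$.

4. Lastly, we determine the cost of negative regularization for finite ensembles of independent bags. The familiar squared error $1/B$ becomes $B^{-\alpha}$, with matching upper and lower bounds. An explicit ensemble of dependent bags can have an exponent near one when $\alpha$ is near zero.

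### Related work

**Bagging and ridge regression.** Equivalences between subsampling and ridge regression were developed by LeJeune et al. (2020), Patil et al. (2023), Du et al. (2023), Patil and Du (2023), and Wu and Sun (2023). Patil et al. (2024) and Du and Patil (2024) allow negative penalties along their equivalence paths, but the ensemble members must then be negatively penalized themselves. With interpolating members, those paths give nonnegative penalties only. Our calibration (3) is the degrees-of-freedom matching of Du and Patil (2024), continued past one. On fixed designs, determinantal sampling gives positive ridge exactly (Mutný et al., 2020). For $0<\theta<1$, the upper bound on $M_\theta$ follows from Qu et al. (2016).

**Negative regularization.** Kobak et al. (2020), Wu and Xu (2020), and Tsigler and Bartlett (2023) explain when a negative penalty helps. Zhao (2026) obtains related filters by shifted gradient descent. We know of no earlier result that obtains a negative penalty from subsampled interpolators.

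**Extrapolation.** Evaluating a subsampling formula at a rate above one is the idea behind the species estimator of Good and Toulmin (1956). Duerinckx and Gloria (2016) prove that homogenized coefficients are analytic in a Bernoulli parameter. Our proof of Theorem 4.1 is guided by the augmented-space formalism of Mookerjee (1973), and $M_\theta$ is analogous to the $Y$-tensor of a composite (Milton, 2002). Harmonic measure governs stable analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020). Polyanskiy et al. (2017) combine such estimates with duality in a statistical problem, as we do for Theorem 5.1. Proposition 5.2 uses random coloring (Alon et al., 1995) and symmetrization (Minsky and Papert, 1969).

### Paper overview

Section 2 defines the estimator and states the assumptions. Section 3 treats isotropic Gaussian features, Section 4 general designs, and Section 5 finite ensembles. Section 6 discusses what remains open. The proofs are in the appendix.

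**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and for the total variation of a measure, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. Let $[n]=\{1,\dots,n\}$. Constants $C$, and those implicit in $\asymp$, depend on neither $n$ nor $B$.

## 2 Bagged interpolators at an arbitrary ratio

### 2.1 The estimator and its risk

Suppose that $X$ has full row rank, and let $K=XX^\top/n$. For $S\subseteq[n]$, let $G_S$ be the $n\times n$ matrix equal to $(K_{SS})^{-1}$ on $S\times S$ and to zero elsewhere. The minimum-norm interpolator of the observations in $S$ and the ridge estimator are

$$
\hat\beta_S=X^\top G_SY/n,\qquad \hat\beta^{\rm ridge}_\lambda=X^\top(K+\lambda I)^{-1}Y/n .
$$

For $\theta\in\mathbb C$, define

$$
p_\theta(S)=\theta^{|S|}(1-\theta)^{n-|S|},\qquad G(\theta)=\sum_Sp_\theta(S)G_S,\qquad \hat\beta(\theta)=\sum_Sp_\theta(S)\hat\beta_S . \tag{2}
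$$

For $\theta\in[0,1]$, this is the Bernoulli-bagged estimator with infinitely many bags. The weights sum to one for every $\theta$. The derivative at $\theta=1$ is the jackknife sum $\sum_i(\hat\beta_{[n]}-\hat\beta_{[n]\setminus i})$, so the path leaves the full-sample interpolator in the direction of the jackknife bias correction.

The prediction risk is $R(\hat\beta)=\mathbb E[\|\hat\beta-\beta\|_\Sigma^2\mid X,\beta]$.

### 2.2 Standing assumptions

The asymptotic results use the model of Wu and Sun (2023).

**Assumption 1** (Proportional regime). $d/n\to\gamma\in(1,\infty)$.

**Assumption 2** (Features and noise). The rows of $X$ are $x_i=\Sigma^{1/2}z_i$. The entries of the $z_i$ come from one infinite i.i.d. array with mean zero, variance one and a finite moment of some order greater than $8$. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $H$. The errors are i.i.d., independent of $X$, with mean zero and variance $\sigma^2>0$.

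Under these assumptions there are constants $0<a<b$ such that, almost surely, $\operatorname{spec}K\subseteq[a,b]$ for all large $n$. We fix any such pair. The spectral distribution of $K$ converges to a law $F$; see Section S.6. Let $\mathcal S$ be the support of $F$ and $a_*=\min\mathcal S$.

The function $\mathrm{df}(\lambda)=\int s(s+\lambda)^{-1}dF(s)$ decreases on $(-a_*,\infty)$ from a value $\theta_*>1$ to zero. For $0<\theta<\theta_*$, define $\lambda(\theta)$ by

$$
\mathrm{df}(\lambda(\theta))=\theta . \tag{3}
$$

Thus $\lambda(\theta)<0$ exactly when $\theta>1$.

**Lemma 2.1.** *For $0<\theta<\theta_*$, let $\kappa=\{\int(s+\lambda(\theta))^{-1}dF(s)\}^{-1}$. Then*

$$
\theta=\gamma\int\frac{t\,dH(t)}{t+\kappa},\qquad \lambda(\theta)=(1-\theta)\kappa,\qquad \chi:=\gamma\int\frac{t^2\,dH(t)}{(t+\kappa)^2}<1 .
$$

*If $H=\delta_1$, then $\theta_*=\sqrt\gamma$ and $\lambda(\theta)$ is the penalty in (1).*

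## 3 A warm-up: Isotropic Gaussian features

In this section $x_i\sim N(0,I_d)$, and $\beta$ is fixed with $\|\beta\|=r$. For real $D\ge n+1$, let

$$
\Phi_{n,D}(x)=\sum_{k=0}^n\frac{n(n-1)\cdots(n-k+1)}{(D-1)(D-2)\cdots(D-k)}\,x^k .
$$

**Theorem 3.1** (Exact risk). *If $2\le n\le d-2$, then for every $\theta\in\mathbb C$,*

$$
\begin{aligned}
\mathbb E\|\hat\beta(\theta)-\beta\|^2={}&\sigma^2\big\{\Phi_{n,d-1}(|\theta|^2)-1\big\}\\
&+r^2\Big\{1-\frac nd+\frac nd|1-\theta|^2+\frac{n(n-1)}{d^2}|\theta|^2|1-\theta|^2\,\Phi_{n-2,d}(|\theta|^2)\Big\}.
\end{aligned}
$$

The alternating signs have disappeared. For $0\le\theta\le1$, the first term is the variance of one interpolator fitted to a $\mathrm{Binomial}(n,\theta^2)$ number of observations. The next result shows that the interpolation threshold of this smaller problem is an actual transition for the extrapolated ensemble.

**Theorem 3.2** (Sharp threshold). *Suppose that Assumption 1 holds.*

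*(i) If $0<\theta<\sqrt\gamma$, the expected risk converges to the expression in (1), and $\|\hat\beta(\theta)-\hat\beta^{\rm ridge}_{\lambda(\theta)}\|\to0$ in probability.*

*(ii) The expected risk tends to infinity at $\theta=\sqrt\gamma$, and grows exponentially in $n$ for $\theta>\sqrt\gamma$.*

The ratios $1<\theta<\sqrt\gamma$ therefore give every negative penalty in $(-a_*,0)$.

## 4 General designs

### 4.1 Bagging as exact regularization

The calculation above uses rotation invariance. The following theorem needs no model. It depends only on $K$, so it also applies to kernel interpolation. Put

$$
c=\frac{a+b}2,\qquad \varrho=\frac{b-a}2,\qquad \theta_0=\frac b{b-a},\qquad \ell(\theta)=|\theta|+|1-\theta| .
$$

Let $\mathcal D=\{\theta\in\mathbb C:\ell(\theta)<c/\varrho\}$. This is the interior of the ellipse with foci $0,1$ and right endpoint $\theta_0$.

**Theorem 4.1** (Every design). *Let $K$ be any real symmetric matrix with spectrum in $[a,b]$. For each $\theta\in\mathcal D\setminus\{0,1\}$ there is a matrix $M_\theta=M_\theta^\top$ such that*

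$$
G(\theta)=\Big(K+\frac{1-\theta}\theta M_\theta\Big)^{-1},\qquad \|M_\theta-cI\|\le\varrho,\qquad \|G(\theta)\|\le\frac{|\theta|}{c-\varrho\,\ell(\theta)} . \tag{4}
$$

*For real $\theta$, this gives $aI\preceq M_\theta\preceq bI$. The penalty matrix is therefore positive definite for $0<\theta<1$ and negative definite for $1<\theta<\theta_0$.*

The proof also gives

$$
y_i-x_i^\top\hat\beta(\theta)=(1-\theta)\{y_i-x_i^\top\hat\beta^{-i}(\theta)\},
$$

where $\hat\beta^{-i}$ is computed without observation $i$. So the rescaled training error of Wu and Sun (2023) is exactly the leave-one-out error at every $\theta\ne1$. For $\theta>1$, each fitted value moves from its leave-one-out prediction past the observed response.

**Proposition 4.2** (Sharpness). *Let $K=bI-(b-a)\mathbf 1\mathbf 1^\top/n$, whose eigenvalues are $a$ and $b$. For $1\le\theta<\theta_0$, the norm $\|G(\theta)\|$ converges to the bound in (4). It tends to infinity for $\theta\ge\theta_0$, exponentially fast if $\theta>\theta_0$.*

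### 4.2 Correlated features

**Theorem 4.3** (Negative ridge equivalence). *Under Assumptions 1 and 2, we have $\theta_0\le\theta_*$. Almost surely, uniformly on compact subsets of $(0,\theta_0)$,*

$$
\big\|G(\theta)-(K+\lambda(\theta)I)^{-1}\big\|\to0,
\qquad\text{and hence}\qquad
\sup_{\|Y\|^2\le n}\big\|\hat\beta(\theta)-\hat\beta^{\rm ridge}_{\lambda(\theta)}\big\|\to0 .
$$

As a consequence, the general risk formula of Wu and Sun (2023) remains true past one.

**Corollary 4.4** (Limiting risk). *In addition, let $\beta$ be deterministic. Suppose that $\sum_j\langle\beta,u_j\rangle^2\delta_{t_j}$ converges weakly to a nonzero finite measure $\Gamma$, where $(t_j,u_j)$ are the eigenpairs of $\Sigma$. For $0<\theta<\theta_0$, almost surely,*

$$
R(\hat\beta(\theta))\to\mathcal R(\theta):=\frac1{1-\chi}\Big\{\int\frac{\kappa^2t\,d\Gamma(t)}{(t+\kappa)^2}+\sigma^2\chi\Big\}.
$$

*Also, $R(\hat\beta^{\rm ridge}_{\lambda(\theta)})\to\mathcal R(\theta)$ whenever $\lambda(\theta)>-a$.*

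**Example 1** (One strong feature). Take $\gamma=100$, $\Sigma=\operatorname{diag}(101,1,\dots,1)$, $\beta=e_1$ and $\sigma=1$. Then

$$
\mathcal R(\theta)=\frac{101\big(\frac{100-\theta}{100(1+\theta)}\big)^2+\theta^2/100}{1-\theta^2/100}.
$$

This decreases on $(0,1]$, so ordinary bagging cannot improve on $\mathcal R(1)\approx25.0$.

The matrix $K$ is an isotropic Gram matrix, with limiting spectrum $[81,121]$, plus a positive rank-one matrix whose norm tends to $100$. We may take $[a,b]=[80,222]$, which gives $\theta_0>1.56$. Bagging at ratio $1.5$ has limiting risk about $16.1$. The finite ensembles of Section 5.1 go further and approach $\mathcal R(7)\approx3.6$.

### 4.3 One spike can stop the extrapolation

Theorem 3.2 might suggest that the expected risk is always bounded for $\theta<\theta_*$. This is false.

**Proposition 4.5.** *Fix $\gamma>1$ and $\theta>2$. Let the features be Gaussian with $\Sigma=\operatorname{diag}(t,1,\dots,1)$, and let $\beta=e_1$. If the constant $t$ is large enough, then $\|\mathbb E\hat\beta(\theta)\|$ grows exponentially in $n$.*

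Here $\theta_*=\sqrt\gamma$ can be arbitrarily large. The barrier at $2$ also appears in the Good–Toulmin estimator, which is unstable when the sample is more than doubled. We next choose weights that avoid it.

## 5 Finite ensembles

### 5.1 Independent bags

Let $S_1,\dots,S_B$ be independent Bernoulli subsamples with ratios $\theta_k\in(0,1]$, and let $\omega_1,\dots,\omega_B$ be real weights. The ratios and weights may depend on the limiting model, but not on $n$. Let $\beta$ be independent of everything else, with $\mathbb E\beta\beta^\top=r^2I/d$. The best error attainable with $B$ interpolators is

$$
\mathcal E_B(\lambda)=\inf_{(\omega_k,\theta_k)_{k\le B}}\ \limsup_{n\to\infty}\ \mathbb E\Big[\Big\|\sum_{k=1}^B\omega_k\hat\beta_{S_k}-\hat\beta^{\rm ridge}_\lambda\Big\|_\Sigma^2\ \Big|\ X\Big].
$$

**Assumption 3** (Regular spectrum). The support $\mathcal S$ is a finite union of intervals, the density of $F$ satisfies $\int_{\mathcal S}|\log F'(s)|^3ds<\infty$, and $\lambda_{\min}(K)\to a_*$ almost surely.

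This holds for $\Sigma=I$ and for the spiked covariances above. The first two conditions hold whenever $H$ has finite support, since $F'$ is then piecewise algebraic.

For $-a_*<\lambda<0$, let $\alpha(\lambda)\in(0,1)$ be the probability that planar Brownian motion started at $-\lambda$ hits $(-\infty,0]$ before $\mathcal S$.

**Theorem 5.1** (The cost of a negative penalty). *Under Assumptions 1–3, for each $\lambda\in(-a_*,0)$ there is a constant $C$ such that, almost surely,*

$$
C^{-1}B^{-\alpha(\lambda)}\le\mathcal E_B(\lambda)\le CB^{-\alpha(\lambda)}\qquad\text{for all }B\ge1 .
$$

*If the weights must be nonnegative, the error is bounded away from zero uniformly in $B$.*

The proof also covers a bounded deterministic signal, as in Example 1. For $\lambda>-a$, the upper bound then holds with randomly drawn ratios and with $[a,b]$ replacing $\mathcal S$ in the definition of $\alpha$.

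If $\mathcal S=[a_*,b_*]$, the Schwarz–Christoffel map of the upper half-plane onto a rectangle gives

$$
\alpha(\lambda)=\int_{-\lambda}^{a_*}\frac{ds}{\sqrt{s(a_*-s)(b_*-s)}}\Bigg/\int_0^{a_*}\frac{ds}{\sqrt{s(a_*-s)(b_*-s)}} .
$$

The exponent falls from one at $\lambda=0$ to zero at the spectral edge. For isotropic features, substituting $s=-\lambda(u)$ turns the integrand into $(-\lambda(u))^{-1/2}\,du/u$, with $1<u<\sqrt\gamma$. The first factor is decreasing, so

$$
\alpha(\lambda(\theta))\le\frac{\log(\sqrt\gamma/\theta)}{\log\sqrt\gamma}. \tag{5}
$$

### 5.2 Dependent bags can be polynomially better

Assign the observations independently and uniformly to $N$ blocks. For $j=0,\dots,N$, average the interpolators fitted to all unions of $j$ blocks. Pass a polynomial of degree at most $N$ through these averages, and evaluate it at $j=\theta N$. Let $\tilde\beta$ be the mean of $L$ independent repetitions. It combines $B=2^NL$ interpolators, with weights depending only on $(\theta,N,L)$.

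**Proposition 5.2.** *Let $X,Y$ be fixed, with $\operatorname{spec}K\subseteq[a,b]$. Let $\theta\ge1$ satisfy $\zeta:=4e\theta\varrho/c<1$. Then*

$$
\mathbb E\|\tilde\beta-\hat\beta(\theta)\|^2\le b\Big\{\frac{8e\theta}{c(1-\zeta)}\Big\}^2\Big(\zeta^{2N}+\frac1L\Big)\frac{\|Y\|^2}n .
$$

*With $L=\lceil\zeta^{-2N}\rceil$, the bound is $O(B^{-\alpha'})\|Y\|^2/n$, where $\alpha'=\log(\zeta^{-2})/\log(2\zeta^{-2})$.*

The condition $\zeta<1$ implies $\theta<\theta_0$, so Theorem 4.3 applies. For isotropic features and $\theta=x\sqrt\gamma$, we can take $\zeta\le8ex$. A small fixed $x$ makes $\alpha'$ as close to one as we wish. At that same $x$, (5) shows that $\alpha\to0$ as $\gamma\to\infty$. Requiring independent bags can thus cost almost the entire convergence exponent.

## 6 Conclusions and discussions

**Summary.** The downsampling ratio of the Bernoulli bootstrap is the number of degrees of freedom per observation, and in that role it can exceed one. The resulting ensemble regularizes negatively, although each member is an ordinary interpolator. These results describe what ensembles of interpolators can represent. We do not claim a computational advantage over solving the ridge equations directly.

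**The range for a given distribution.** We found the sharp range for the worst-case design, and in mean square for isotropic Gaussian features. For other feature distributions we do not determine where the polynomial (2) stops converging between $\theta_0$ and $\theta_*$. The divergence in Theorem 3.2(ii) and Proposition 4.5 is in expectation. We have not proved divergence in probability.

**Optimal dependent bags.** Proposition 5.2 shows that the lower bound of Theorem 5.1 fails for general families of subsets. The optimal exponent over all such families remains open.

# Appendix

## S.1 Basics

Throughout, $\Pi_S$ is the orthogonal projection onto the null space of the submatrix $X_S$.

**Lemma S.1.** *For $D\ge n+1$,*

$$
\sum_{m=0}^n\binom nmx^m(1-x)^{n-m}\frac D{D-m}=\Phi_{n,D}(x).
$$

*Suppose that $D/n\to\delta>1$. Then $\Phi_{n,D}(x)\to\delta/(\delta-x)$ for $0\le x<\delta$. It tends to infinity for $x=\delta$, and grows exponentially for $x>\delta$.*

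*Proof.* The $k$th forward difference of $m\mapsto D/(D-m)$ at zero is $k!/\{(D-1)\cdots(D-k)\}$. Newton's formula and the identity $\sum_m\binom nmx^m(1-x)^{n-m}\binom mk=\binom nkx^k$ give the first claim.

The $k$th coefficient of $\Phi_{n,D}$ is positive, is at most $\{n/(D-1)\}^k$, and converges to $\delta^{-k}$. Dominated convergence handles $x<\delta$, and Fatou's lemma handles $x=\delta$. If $x>\delta$, then for some $\epsilon>0$ and all large $n$, the ratio $x(n-k)/(D-1-k)$ of consecutive terms exceeds $1+\epsilon$ for $k\le\epsilon n$. ∎

**Lemma S.2.** *Let $\phi_n$ be holomorphic maps from a connected open set into complex Banach spaces $V_n$, with locally uniformly bounded norms. If $\|\phi_n\|\to0$ on a set with an accumulation point in the domain, then $\|\phi_n\|\to0$ locally uniformly.*

*Proof.* Given points $z_n$ in a compact set, choose functionals $L_n$ of norm one with $L_n\phi_n(z_n)=\|\phi_n(z_n)\|$. Apply Vitali's theorem to the scalar functions $L_n\phi_n$. ∎

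## S.2 Proofs for Section 2

*Proof of Lemma 2.1.* As a function of $\lambda$, $\kappa$ is positive, increasing and real analytic on $(-a_*,\infty)$. Equation (S.8) below therefore extends to this interval. Since $\mathrm{df}(\lambda)=1-\lambda/\kappa$, it gives the first two identities. Differentiating it gives $(1-\chi)\kappa'=1$, so $\chi<1$.

If $H=\delta_1$, then $\kappa=\gamma/\theta-1$. The expression $(1-\theta)\kappa$ equals $-a_*=-(\sqrt\gamma-1)^2$ only at $\theta=\sqrt\gamma$. ∎

## S.3 Proofs for Section 3

### S.3.1 Proof of Theorem 3.1

Write $\hat\beta_S-\beta=X_S^+\varepsilon_S-\Pi_S\beta$. The inverse Wishart mean and rotation invariance give

$$
\mathbb E\|X_S^+\varepsilon_S\|^2=\frac{\sigma^2|S|}{d-|S|-1},\qquad \mathbb E\|\Pi_S\beta\|^2=r^2\frac{d-|S|}d .
$$

Fix $S,T$, and put $J=S\cap T$ and $m=|J|$. Given the observations in $J$, the two fits are independent. Their conditional laws are invariant under orthogonal maps of the features that fix the rows of $X_J$.

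The projection of $X_S^+\varepsilon_S$ onto the row space of $X_J$ is $X_J^+\varepsilon_J$. The remaining component changes sign under the reflection $I-2\Pi_J$, so it has conditional mean zero. By the same invariance, the conditional mean of $\Pi_S$ is a multiple of $\Pi_J$, determined by its trace. Hence

$$
\mathbb E[\hat\beta_S-\beta\mid X_J,\varepsilon_J]=X_J^+\varepsilon_J-\frac{d-|S|}{d-m}\Pi_J\beta .
$$

The two terms are orthogonal. It follows that

$$
\begin{aligned}
\mathbb E\langle\hat\beta_S-\beta,\hat\beta_T-\beta\rangle
&=\frac{\sigma^2m}{d-m-1}+\frac{r^2(d-|S|)(d-|T|)}{d(d-m)}\\
&=\sigma^2\Big(\frac{d-1}{d-1-m}-1\Big)+\frac{r^2}d\Big(d-|S\cup T|+\frac{|S\setminus T|\,|T\setminus S|}{d-m}\Big).
\end{aligned}
$$

Sum this against $p_\theta(S)\overline{p_\theta(T)}$. Under this complex product measure, an index belongs to both sets, to $S$ only, to $T$ only, or to neither with weights $|\theta|^2$, $\theta(1-\bar\theta)$, $\bar\theta(1-\theta)$ and $|1-\theta|^2$. These weights sum to one.

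Lemma S.1 gives the noise term. The sum of $d-|S\cup T|$ is $d-n+n|1-\theta|^2$. For the last term, choose one index of $S\setminus T$ and one of $T\setminus S$, and apply Lemma S.1 to the other $n-2$ indices. This gives $n(n-1)|\theta|^2|1-\theta|^2\Phi_{n-2,d}(|\theta|^2)/d$. ∎

### S.3.2 Proof of Theorem 3.2

The statements about the risk follow from Theorem 3.1, Lemma S.1 and the identity

$$
(\gamma-2\theta+\theta^2)(\gamma-\theta^2)+\theta^2(1-\theta)^2=(\gamma-\theta)^2 .
$$

For the equivalence we use Theorem 4.3, whose proof does not depend on this section.

Fix $1<\theta_1<\sqrt\gamma$. On the disc $|\theta|<\theta_1$, the Joukowski map $-\lambda(\theta)=1+\gamma-\theta-\gamma/\theta$ stays at positive distance from $\mathcal S=[(\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2]$. Choose $\eta\in(0,a_*)$ smaller than half this distance. Let $A_n$ be the event that $\operatorname{spec}K$ lies within $\eta$ of $\mathcal S$. Then $\mathbb P(A_n)\to1$.

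The map

$$
\phi_n(\theta)=\mathbf 1_{A_n}\big(\hat\beta(\theta)-\hat\beta^{\rm ridge}_{\lambda(\theta)}\big)
$$

is holomorphic from the disc into $L^2(\mathbb P;\mathbb C^d)$, with a removable singularity at zero. Its norm is uniformly bounded, by Theorem 3.1, Lemma S.1 and the definition of $A_n$. For $0<\theta<1$, its norm tends to zero by Theorem 4.3 and bounded convergence. Lemma S.2 extends this to the whole disc. ∎

## S.4 Proofs for Section 4

### S.4.1 Proof of Theorem 4.1

Fix $y\in\mathbb C^n$, and put $f(S)=G_Sy$ and $g(S)=Kf(S)-y$. Then $f_i(S)=0$ for $i\notin S$, and $g_i(S)=0$ for $i\in S$.

Identify sets with their indicator vectors, and extend $f$ and $g$ to multi-affine functions of $t\in\mathbb C^n$. The relation $g=Kf-y$ persists, and $f(\theta\mathbf 1)=G(\theta)y$. The two vanishing properties become

$$
f_i=t_i\,\partial_if_i,\qquad g_i=(t_i-1)\,\partial_ig_i .
$$

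Let $f^T$ and $g^T$ be the mixed partial derivatives in the variables indexed by $T$, evaluated at $t=\theta\mathbf 1$. Then

$$
f_i^T=\theta f_i^{T\cup i},\qquad g_i^T=(\theta-1)g_i^{T\cup i}\qquad(i\notin T). \tag{S.1}
$$

For $T\ne\emptyset$ we have $g^T=Kf^T$, and so $\|g^T-cf^T\|\le\varrho\|f^T\|$. Put $\tau=|\theta||1-\theta|>0$ and

$$
Q(i,T)=\tau^{|T|}\big(|g_i^T-cf_i^T|^2-\varrho^2|f_i^T|^2\big).
$$

Summing these inequalities gives

$$
\sum_{T\ne\emptyset}\sum_{i=1}^nQ(i,T)\le0 . \tag{S.2}
$$

**Pairing the terms.** For each nonempty $T$ and each $i\notin T$, pair $(i,T)$ with $(i,T\cup i)$. This uses every term of (S.2) once, except for the terms $(i,\{i\})$.

Within a pair, write

$$
w=f_i^{T\cup i},\qquad A_0=g_i^T-cf_i^T,\qquad A_1=g_i^{T\cup i}-cf_i^{T\cup i}.
$$

By (S.1), $A_0+(1-\theta)A_1=-cw$. With $\ell=\ell(\theta)$, the Cauchy–Schwarz inequality gives

$$
c^2|w|^2\le\Big(1+\frac{|1-\theta|^2}\tau\Big)\big(|A_0|^2+\tau|A_1|^2\big)=\frac\ell{|\theta|}\big(|A_0|^2+\tau|A_1|^2\big).
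$$

Also, $|f_i^T|^2+\tau|w|^2=|\theta|\ell|w|^2$. Since $\ell<c/\varrho$, we conclude that

$$
Q(i,T)+Q(i,T\cup i)\ge\tau^{|T|}|\theta||w|^2\big(c^2/\ell-\varrho^2\ell\big)\ge0 .
$$

**The unpaired terms.** Define vectors $u,v$ by $u_i=f_i^{\{i\}}$ and $v_i=g_i^{\{i\}}$. Every pair contributes a nonnegative amount to (S.2), so

$$
\|v-cu\|\le\varrho\|u\| . \tag{S.3}
$$

Taking $T=\emptyset$ in (S.1) gives

$$
G(\theta)y=\theta u,\qquad y=\theta Ku+(1-\theta)v . \tag{S.4}
$$

Both $u$ and $v$ are linear in $y$. If $u=0$, then $v=0$ by (S.3), and hence $y=0$. Thus $y\mapsto u$ is invertible, and $v=M_\theta u$ for a matrix with $\|M_\theta-cI\|\le\varrho$.

Equation (S.4) now gives the representation in (4). The symmetry of $M_\theta$ follows from that of $G(\theta)$. Finally, (S.3) and (S.4) give $\|y-cu\|\le\varrho\ell\|u\|$, so $\|u\|\le\|y\|/(c-\varrho\ell)$. This proves the bound on $\|G(\theta)\|$.

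For $y=Y$, the number $v_i=-g_i|_{t_i=0}$ is the leave-one-out residual. So (S.4) also proves the identity stated after the theorem. ∎

### S.4.2 Proof of Proposition 4.2

If $|S|=k$, the all-ones vector is an eigenvector of $K_{SS}$ with eigenvalue $b-(b-a)k/n$. Therefore

$$
\frac{\mathbf 1^\top G_S\mathbf 1}n=\frac1{b-a}\cdot\frac k{n\theta_0-k},
\qquad
\frac{\mathbf 1^\top G(\theta)\mathbf 1}n=\frac{\Phi_{n,n\theta_0}(\theta)-1}{b-a}
$$

for large $n$. Apply Lemma S.1. For $1\le\theta<\theta_0$ the limit is $\theta/\{b-(b-a)\theta\}$, which is the bound in (4). ∎

### S.4.3 Proof of Theorem 4.3

**The penalty is scalar below one.** Fix $\theta\in(0,1)$ and let $S\sim p_\theta$. Put $\delta_i=x_i^\top\Pi_{S\setminus i}x_i/n$. Block inversion gives $-g_i(S\setminus i)=\delta_if_i(S\cup i)$. The vectors in (S.4) therefore satisfy

$$
u_i=\mathbb E_Sf_i(S\cup i),\qquad v_i=\mathbb E_S[\delta_if_i(S\cup i)] .
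$$

Since $\|G_S\|\le1/a$ and $\|y\|\le b\|u\|$,

$$
\sum_i\mathbb E_S|f_i(S\cup i)|^2=\frac{\mathbb E_S\|G_Sy\|^2}\theta\le\frac{b^2\|u\|^2}{\theta a^2}.
$$

By Cauchy–Schwarz, for every real $m$,

$$
\|M_\theta-mI\|^2\le\frac{b^2}{\theta a^2}\max_i\mathbb E_S(\delta_i-m)^2 . \tag{S.5}
$$

Take $m=m_n:=\mathbb E\operatorname{tr}(\Sigma\Pi_S)/n$, with the expectation over both $X$ and $S$. Changing one of the independent pairs $(x_j,\mathbf 1\{j\in S\})$ changes $\operatorname{tr}(\Sigma\Pi_S)/n$ by at most $\|\Sigma\|/n$. Choose $p>4$ such that the entries have a finite moment of order $2p$. The bounded differences inequality and Lemma S.6 give $\mathbb E|\delta_i-m_n|^p\le Cn^{-p/2}$.

By Jensen's and Markov's inequalities, the maximum in (S.5) exceeds $\epsilon^2$ with probability at most $C\epsilon^{-p}n^{1-p/2}$. This is summable in $n$. Hence, almost surely, $\|M_\theta-m_nI\|\to0$ for every rational $\theta\in(0,1)$.

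**Continuation.** The matrix $M_\theta=\frac\theta{1-\theta}\{G(\theta)^{-1}-K\}$ is holomorphic on $\mathcal D\setminus\{0,1\}$ and has norm at most $b$. It therefore extends holomorphically to $\mathcal D$. Put $\bar m_n(\theta)=\operatorname{tr}M_\theta/n$. By Lemma S.2, almost surely, $\|M_\theta-\bar m_n(\theta)I\|\to0$ locally uniformly on $\mathcal D$.

For real $\theta\in(0,\theta_0)$, put $\lambda_n=(1/\theta-1)\bar m_n(\theta)$. Since $\bar m_n(\theta)\in[a,b]$,

$$
a+\lambda_n\ge\min\Big\{a,\ \frac{b-(b-a)\theta}\theta\Big\}>0 .
$$

The resolvent identity and (4) give $\|G(\theta)-(K+\lambda_nI)^{-1}\|\to0$, uniformly on compact subsets of $(0,\theta_0)$.

**Identification.** We have $\operatorname{tr}(KG_S)=|S|$, so $\operatorname{tr}\{KG(\theta)\}=n\theta$ for every $\theta$. The numbers $\lambda_n$ stay in a compact subset of $(-a,\infty)\subseteq(-a_*,\infty)$. Convergence of the spectral distribution therefore gives $\mathrm{df}(\lambda_n)\to\theta$, locally uniformly in $\theta$. It follows that $\theta<\theta_*$ and that $\lambda_n\to\lambda(\theta)$ locally uniformly. ∎

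### S.4.4 Proof of Corollary 4.4

Almost surely, $\mathbb E[\|Y\|^2\mid X]\le Cn$ for large $n$. For $\theta\in(0,1)$, the average of $B$ independent fits is thus within $C/B$ of $\hat\beta(\theta)$ in conditional mean square. Lemma S.7 gives $R(\hat\beta(\theta))\to\mathcal R(\theta)$. By Theorem 4.3, the ridge risk at $\lambda(\theta)$ has the same limit.

The ridge risk is a rational function of $\lambda$. It is bounded on compact subsets of $\mathbb C\setminus[-b,-a]$, uniformly for large $n$. By Vitali's theorem it converges there to a holomorphic function. By Lemma 2.1, $\mathcal R(\mathrm{df}(\lambda))$ is real analytic on $(-a,\infty)$. The two functions agree for $\lambda>0$, and hence on all of this interval. Another application of Theorem 4.3 completes the proof. ∎

### S.4.5 Proof of Proposition 4.5

Let $|S|=k\ge1$. Write $X_SX_S^\top=tzz^\top+W$, where $z\sim N(0,I_k)$ and $W$ is an independent Wishart matrix with $d-1$ degrees of freedom. Then $z^\top W^{-1}z$ has the law of $U/V$, for independent $U\sim\chi^2_k$ and $V\sim\chi^2_{d-k}$. Using $1/x=\frac12\int_0^\infty e^{-sx/2}ds$, we obtain

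$$
\mathbb E\,e_1^\top\hat\beta_S=\mathbb E\frac{tU}{tU+V}=\frac{tk}2\int_0^\infty\frac{q(s)^k\,ds}{(1+ts)(1+s)^{d/2}},
\qquad q(s)=\sqrt{\frac{1+s}{1+ts}} .
$$

Summing over $S$ gives

$$
\mathbb E\,e_1^\top\hat\beta(\theta)=\frac{tn\theta}2\int_0^\infty\frac{q(s)\{1-\theta+\theta q(s)\}^{n-1}}{(1+ts)(1+s)^{d/2}}\,ds .
$$

Take $t\ge1$. Where the expression in braces is nonnegative it is at most one, so that region contributes $O(1)$. Elsewhere the integrand has the constant sign $(-1)^{n-1}$.

Since $\theta>2$, we can choose $s_0>0$ with $(1+s_0)^{\gamma/2}<\theta-1$. For large $t$, we have $\theta-1-\theta q(s_0)>(1+s_0)^{\gamma/2}$. A fixed neighborhood of $s_0$ then contributes an exponentially growing amount. ∎

## S.5 Proofs for Section 5

### S.5.1 Proof of Theorem 5.1

Put $x_0=-\lambda$, $\mathcal N=(-\infty,0]$ and $\Omega=\mathbb C\setminus(\mathcal N\cup\mathcal S)$. Let $Z$ be planar Brownian motion started at $x_0$, and let $T$ be its exit time from $\Omega$. For a function $h$ on $\Omega$, put $h^*=\sup_{t<T}|h(Z_t)|$. Both bounds rest on the following form of the two-constants theorem, proved in Section S.5.3.

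**Lemma S.3.** *Let $\Lambda>0$.*

*(i) If $\phi$ is holomorphic on $\Omega$, takes no value in $(-\infty,0]$, and satisfies $|\phi(x_0)|\le\Lambda$, then $\mathbb E\log^+(\phi^*/\Lambda)\le6$.*

*(ii) Let $E_1,E_2$ be the sets $\mathcal N,\mathcal S$ in either order. If $h$ is holomorphic on $\mathbb C\setminus E_2$ and $\mathbb E\log^+(h^*/\Lambda)\le C_0$, then*

$$
\log|h(x_0)|\le\mathbb E[\log|h(Z_T)|;\,Z_T\in E_1]+\mathbb P(Z_T\in E_2)\log\Lambda+C_0 .
$$

**Reduction to rational approximation.** Put

$$
\psi_\mu(s)=\frac1{s+\mu},\qquad \lambda_k=\lambda(\theta_k)\ge0,\qquad \Psi=\sum_k\omega_k\psi_{\lambda_k}.
$$

The eigenvalues of $\Sigma$, $K$ and $\mathbb E[YY^\top\mid X]=\sigma^2I+(r^2n/d)K$ are bounded above and away from zero. By independence of the bags, the conditional error in the definition of $\mathcal E_B$ is within constant factors of

$$
\frac1n\Big\|\sum_k\omega_kG(\theta_k)-(K+\lambda I)^{-1}\Big\|_F^2+\sum_k\frac{\omega_k^2}n\,\mathbb E_{S_k}\|G_{S_k}-G(\theta_k)\|_F^2 .
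$$

By Theorem 4.3 and Assumption 3, the first term converges to $\|\Psi-\psi_\lambda\|^2_{L^2(F)}$. In the second term, each expectation is at most $n/a^2$. It is at least $n\theta_k(1-\theta_k)/b^2$, because $(G_S)_{ii}$ is zero for $i\notin S$ and at least $1/b$ for $i\in S$. Up to constants, the limiting error thus lies between

$$
\epsilon^2:=\|\Psi-\psi_\lambda\|_{L^2(F)}^2+\sum_k\omega_k^2\theta_k(1-\theta_k)
\quad\text{and}\quad
\|\Psi-\psi_\lambda\|_{L^2(F)}^2+\sum_k\omega_k^2 . \tag{S.6}
$$

**Upper bound.** Let $\eta=B^{-1/2}$. On the real space $C(\mathcal S)$, define the seminorm

$$
N_\eta(\phi)=\inf_\nu\Big\{\Big\|\phi-\int\psi_\mu\,d\nu(\mu)\Big\|_\infty+\eta\|\nu\|\Big\},
$$

where $\nu$ ranges over finitely supported signed measures on $[0,\infty)$. We have $N_\eta\le\|\cdot\|_\infty$, and $N_\eta(\psi_\mu)\le\eta$ for $\mu\ge0$. The Hahn–Banach and Riesz theorems give a signed measure $\xi$ on $\mathcal S$, with $\|\xi\|\le1$, such that $h(z)=\int(s-z)^{-1}d\xi(s)$ satisfies

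$$
|h|\le\eta\ \text{ on }\mathcal N,\qquad h(x_0)=N_\eta(\psi_\lambda).
$$

Split $\xi$ into its positive and negative parts on each component $[s_1,s_2]$ of $\mathcal S$. For a nonzero part $\xi'$, put

$$
\phi_j(z)=\int\frac{s_j-z}{s-z}\,d\xi'(s),\qquad j=1,2 .
$$

Each $\phi_j$ is positive on $\mathbb R\setminus[s_1,s_2]$. Unless it is constant, it is nonreal off the real axis. So it omits $(-\infty,0]$, and its value at $x_0$ is at most $C$. The contribution of $\xi'$ to $h$ is $\pm(\phi_2-\phi_1)/(s_2-s_1)$.

Lemma S.3(i) now gives $\mathbb E\log^+h^*\le C$. Part (ii), with $E_1=\mathcal N$ and $\Lambda=1$, gives $N_\eta(\psi_\lambda)\le C\eta^\alpha$. Hence there is a measure $\nu$ with

$$
\Big\|\int\psi_\mu\,d\nu-\psi_\lambda\Big\|_\infty^2+\frac{\|\nu\|^2}B\le CB^{-\alpha}. \tag{S.7}
$$

If $\nu=0$, take zero weights. Otherwise use Maurey's sampling argument. Draw $\lambda_1,\dots,\lambda_B$ independently from $|\nu|/\|\nu\|$, and set

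$$
\theta_k=\mathrm{df}(\lambda_k),\qquad \omega_k=\operatorname{sign}(\nu\{\lambda_k\})\,\|\nu\|/B .
$$

The expectation of the second expression in (S.6) is at most a constant times the left side of (S.7). Some realization therefore attains the upper bound.

For a bounded deterministic signal, run the same construction with $[a,b]$ in place of $\mathcal S$. The matrices $B\omega_kG_{S_k}$ are i.i.d. with norm at most $\|\nu\|/a$. By Theorem 4.3, their mean differs from $(K+\lambda I)^{-1}$ in operator norm by at most the supremum norm in (S.7), plus $o(1)$. This proves the remark after the theorem.

**Lower bound.** Fix any ratios and weights, and put $\Lambda=1+\epsilon\sqrt B$, with $\epsilon$ as in (S.6). The identity

$$
\frac z{z+\mu}=\frac1{1+\mu}+\frac{\mu(z-1)}{(1+\mu)(z+\mu)}
$$

gives $z\Psi(z)=A+(z-1)\{\Psi_+(z)-\Psi_-(z)\}$, where $A$ is a constant and

$$
\Psi_\pm(z)=\sum_{k:\ \pm\omega_k>0}\frac{|\omega_k|\lambda_k}{(1+\lambda_k)(z+\lambda_k)} .
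$$

By (3), $\theta_k(1-\theta_k)\asymp\lambda_k/(1+\lambda_k)^2$. For real $s\ge x_0$, Cauchy–Schwarz therefore gives

$$
0\le\Psi_\pm(s)\le C\sum_k|\omega_k|\theta_k(1-\theta_k)\le C\epsilon\sqrt B .
$$

Since $\|\Psi\|_{L^2(F)}\le C+\epsilon$, integrating the decomposition against $F$ gives $|A|\le C\Lambda$.

Let $h(z)=z\{(z-x_0)\Psi(z)-1\}$. This function is holomorphic off $\mathcal N$, and

$$
h(x_0)=-x_0,\qquad \|h\|_{L^2(F)}\le C\epsilon,\qquad |h(z)|\le C(1+|z|)^2\big(\Lambda+|\Psi_+(z)|+|\Psi_-(z)|\big).
$$

Each of the functions $z$, $\Psi_+$ and $\Psi_-$ either vanishes identically or omits $(-\infty,0]$ on $\Omega$. By Lemma S.3(i), $\mathbb E\log^+(h^*/\Lambda)\le C$.

Let $\pi$ be the law of $Z_T$ restricted to $\mathcal S$, which has mass $1-\alpha$. On each component of $\mathcal S$, it is dominated by the hitting distribution of that interval alone. The latter has a density bounded by a multiple of the arcsine density. So the density $\pi'$ lies in $L^{3/2}$. Assumption 3 and Hölder's inequality give $\int|\log(\pi'/F')|\,d\pi<\infty$. By Jensen's inequality,

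$$
\int\log|h|^2d\pi=\int\log\frac{|h|^2F'}{\pi'}\,d\pi+\int\log\frac{\pi'}{F'}\,d\pi\le(1-\alpha)\log\epsilon^2+C .
$$

Lemma S.3(ii), with $E_1=\mathcal S$, now yields

$$
\epsilon^{1-\alpha}(1+\epsilon\sqrt B)^\alpha\ge C^{-1}.
$$

If $\epsilon\sqrt B\le1$, then $\epsilon$ is bounded below by a constant. Otherwise $\epsilon B^{\alpha/2}$ is. In both cases $\epsilon^2\ge C^{-1}B^{-\alpha}$.

**Nonnegative weights.** If all $\omega_k\ge0$, then $s\Psi(s)$ is nondecreasing on $\mathcal S$, whereas $s\psi_\lambda(s)$ is strictly decreasing. The latter has positive $L^2(F)$ distance from the closed cone of nondecreasing functions. This bounds $\epsilon$ below uniformly in $B$. ∎

### S.5.2 Proof of Proposition 5.2

We use the following bound, proved in Section S.5.3.

**Lemma S.4.** *Let $1\le m\le N$, and let $P$ be a matrix polynomial of degree at most $m$ with $\|P(j)\|\le1$ for $j=0,\dots,N$. Then $\|P(\theta N)\|\le(4e\theta)^m$ for $\theta\ge1$.*

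Write $K=c(I-W)$, so that $\|W\|\le q:=\varrho/c$. Let $D_S$ be the diagonal indicator matrix of $S$. Then

$$
G_S=\frac1c\sum_{m\ge1}D_S(WD_S)^{m-1}.
$$

Fix the blocks, and average the $m$th summand over all unions of $j$ blocks. This summand has degree at most $m$ in the block indicators. The average of a product of $k$ distinct indicators is $\binom jk/\binom Nk$. The result is therefore a polynomial $P_m(j)$ of degree at most $\min(m,N)$, with $\|P_m(j)\|\le q^{m-1}$ for $j=0,\dots,N$.

One repetition of the procedure returns $X^\top\tilde GY/n$, where $\tilde G=c^{-1}\sum_mP_m(\theta N)$. By Lemma S.4,

$$
\|P_m(\theta N)\|\le4e\theta\,\zeta^{m-1},\qquad \|\tilde G\|\le C_1:=\frac{4e\theta}{c(1-\zeta)} .
$$

Similarly, $G(\theta)=c^{-1}\sum_m\bar P_m(\theta)$, where $\bar P_m(\theta)=\sum_Sp_\theta(S)D_S(WD_S)^{m-1}$. This polynomial has degree at most $m$ and norm at most $q^{m-1}$ on $[0,1]$. Applying Lemma S.4 to $j\mapsto\bar P_m(j/m)$ gives $\|\bar P_m(\theta)\|\le4e\theta\zeta^{m-1}$.

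Under the random assignment, any fixed union of $j$ blocks is a Bernoulli subsample with ratio $j/N$. Hence $\mathbb EP_m(j)=\bar P_m(j/N)$ for $j=0,\dots,N$. When $m\le N$, these values determine both polynomials, so $\mathbb EP_m(\theta N)=\bar P_m(\theta)$. Summing over $m>N$ gives

$$
\|\mathbb E\tilde G-G(\theta)\|\le2C_1\zeta^N .
$$

The bias–variance decomposition for $L$ repetitions and the bound $\|X^\top/n\|^2\le b/n$ complete the proof. ∎

### S.5.3 Technical lemmas

*Proof of Lemma S.3.* For (i), use the principal fourth root. The function $U=\operatorname{Re}\phi^{1/4}$ is harmonic, and $|\phi|^{1/4}/\sqrt2\le U\le|\phi|^{1/4}$. The maximal inequality for the positive local martingale $U(Z_t)$ gives

$$
\mathbb P(\phi^*>\Lambda e^x)\le\sqrt2\,e^{-x/4}.
$$

Integrating over $x>0$ gives $4\sqrt2<6$.

For (ii), let $T_j\uparrow T$ be the exit times from relatively compact open sets exhausting $\Omega$. Subharmonicity gives $\log|h(x_0)|\le\mathbb E\log|h(Z_{T_j})|$. The integrands are bounded above by the integrable variable $\log\Lambda+\log^+(h^*/\Lambda)$. On $\{Z_T\in E_1\}$ they converge to $\log|h(Z_T)|$. Apply the reverse Fatou lemma, using the upper bound on $\{Z_T\in E_2\}$. ∎

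*Proof of Lemma S.4.* Let $h=\lfloor N/m\rfloor\ge N/(2m)$. Lagrange interpolation at the nodes $0,h,\dots,mh$ gives

$$
\|P(\theta N)\|\le\sum_{i=0}^m\frac{(\theta N)^m}{h^m\,i!\,(m-i)!}=\frac{(2\theta N/h)^m}{m!}\le\frac{(4m\theta)^m}{m!}\le(4e\theta)^m .
$$

∎

## S.6 Preliminary lemmas

The following known results are stated under Assumptions 1 and 2.

**Lemma S.5** (Silverstein, 1995; Silverstein and Choi, 1995; Bai and Yin, 1993). *The spectral distribution of $K$ converges almost surely to a deterministic law $F$ with a continuous density. For $\lambda>0$, the number $\kappa=\{\int(s+\lambda)^{-1}dF(s)\}^{-1}$ satisfies*

$$
\lambda=\kappa-\gamma\int\frac{\kappa t}{t+\kappa}\,dH(t). \tag{S.8}
$$

*If $\Sigma=I$, the support of $F$ is $[(\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2]$, and the extreme eigenvalues of $K$ converge almost surely to its endpoints.*

For general $\Sigma$, comparison with the case $\Sigma=I$ supplies the constants $a,b$ of Section 2.2.

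**Lemma S.6** (Bai and Silverstein, 2010, Lemma B.26). *Let $p\ge2$, and suppose that the entries of $z_i$ have a finite moment of order $2p$. For every deterministic matrix $A$,*

$$
\mathbb E|z_i^\top Az_i-\operatorname{tr}A|^p\le C\|A\|_F^p .
$$

**Lemma S.7** (Wu and Sun, 2023, Section 5.1). *Let $\beta$ be as in Corollary 4.4 and let $0<\theta<1$. The conditional risk of the average of $B$ independent Bernoulli fits converges almost surely to $\mathcal R(\theta)$, as $n\to\infty$ and then $B\to\infty$. In their notation, $v(0)=1/\kappa$ and $\tilde v'(0)/\tilde v(0)^2=1/(1-\chi)$.*
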